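# A TRUST REGION METHOD OF POLYNOMIAL COMPLEXITY FOR STABLY REGULARISABLE NONSMOOTH EQUATIONS WITH A RANDOM RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz and let $y$ be uniformly distributed in the ball of radius $\sigma$. Suppose that $\|F\|\le\sigma$ somewhere and that the level set $\{\|F\|\le2\sigma\}$ lies inside the ball of radius $R$. Suppose also that $F$ has a smoothing whose Jacobians $V$ satisfy $\|(V+tI)^{-1}\|\le M/t$ for all $t$ above a threshold of order $\delta\sigma/(n^5MR)$. The matrices $V$ themselves may be singular.

We prove that, with probability at least $1-\delta$, the system $F(x)=y$ has exactly one solution, and a randomised smoothing trust region method computes it to within $2^{-N}R$ in $O(N\log 2N)$ steps. The implied constant is polynomial in $n$, $M$, $R/\sigma$, $1/\delta$ and the Lipschitz and smoothing constants. No semismoothness, regularity of the solution or error bound is assumed.

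As an application, the fixed point of a randomly translated bounded map is computed in polynomial time if the map is nonexpansive, or sufficiently slightly expansive, in an unknown norm of polynomial distortion. In the expansive case the untranslated problem needs exponentially many evaluations.

## 1. Introduction

The problem studied here is the system of nonsmooth equations

$$F(x)=y, \tag{1.1}$$

in which $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous with constant $L$.

Smoothing methods replace $F$ by a smooth function $f(\cdot,\varepsilon)$ and drive $\varepsilon$ to zero. Chen, Qi and Sun [8] combined this idea with a line search. Yang [24], continuing work of Qi [19], combined it with a trust region. Yang's method converges globally if a level set of $\|F-y\|$ is bounded and the Jacobians $f_x(x,\varepsilon)$ are nonsingular on it. It converges superlinearly at a semismooth and regular solution. Referring to Kanzow and Pieper [13], Yang asked for a trust region method that does without the nonsingularity assumption.

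These results do not say how much work a solution costs. Global linear rates, such as that of Burke and Xu [6], depend on a condition number of the problem. Such a number can be arbitrarily large or infinite, even for monotone problems with bounded level sets. The usual remedy is to solve the regularised system $F(x)+tx=y$. Many problems satisfy

$$\|(f_x(x,\varepsilon)+tI)^{-1}\|\le M/t\qquad\text{for all }x,\ \ \varepsilon>0,\ \ t\ge\tau, \tag{1.2}$$

with a moderate $M\ge1$ and a small $\tau>0$, and we call them *stably regularisable*. Regularisation leaves a residual of order $t\|x\|$, however. The resulting cost bound is exponential in the number of digits, and it gives nothing below the level $t=\tau$.

We show that a small random perturbation of the right-hand side removes both defects. Let $y$ be uniform in the ball of radius $\sigma$, let $R$ bound the level set as in Assumption A (i) below, and let (1.2) hold with $\tau=c\delta\sigma/(n^5MR)$, where $c>0$ is an absolute constant. We prove the following.

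* The *unregularised* system is well conditioned on average: the mean of $\|F'(x^*)^{-1}\|$ at its solutions is $O(n^3MR/\sigma)$ (Theorem 4.1).
* With probability at least $1-\delta$, the solution is unique and a smoothing trust region method finds $N$ digits of it in $O(N\log 2N)$ steps, with a polynomial constant (Theorem 4.2).
* Values of $F$ alone suffice if the Jacobians of $F$ lie in a closed convex set on which (1.2) holds. This set need not be known (Theorem 5.1).

This is a smoothed analysis in the sense of Spielman and Teng [22]. The perturbation is necessary: under the same assumptions, the case $y=0$ can require $2^{\Omega(n)}$ values of $F$ (Proposition 5.1).

The closest results we know concern special classes. Smoothed condition numbers have been bounded for bilinear zero-sum games [2] and for deterministic mean-payoff and discounted games [14]. Beier and Vöcking [4] passed from pseudopolynomial to smoothed polynomial complexity in binary optimisation, and Theorem 4.2 is a statement of that kind for nonlinear equations.

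For fixed points of nonexpansive maps, polynomially many evaluations suffice in $\ell_\infty$ [7] and in $\ell_p$ [11]. Polynomial time is known for fixed finite $p$ [9, 25], and quasipolynomial time for $\ell_\infty$ [21]. Those results hold without perturbation, so ours does not imply them. They need the norm to be known or to belong to a parametrised family. Corollary 5.1 allows an arbitrary unknown norm, at a cost polynomial in its distortion, and it allows slight expansion.

The proof starts from the fact that the volume of the image of a set under $F+tI$ is a polynomial in $t$ while this map is injective. Milnor [15] used this fact to prove Brouwer's theorem, and Alberti and Ambrosio [1] obtained related bounds for the minors of monotone maps. We apply Markov's polynomial inequality in $L^1$ to carry such bounds from regularised systems down to $t=0$, with no exponential loss in $n$. A maximal inequality then gives an error bound that holds *on average at every scale*. The algorithm is randomised so that this averaged bound is enough.

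Below, $\|\cdot\|$ is the Euclidean norm or its operator norm, $B(a,r)$ is a closed Euclidean ball, and $|E|$ is the Lebesgue measure of $E$. We write

$$F_t(x):=F(x)+tx,\qquad v:=|B(0,\sigma)|.$$

The constants in $O(\cdot)$ in Sections 2–5 are absolute.

Section 2 collects the tools. Section 3 states the algorithm and bounds the cost of one iteration. Section 4 contains the main theorems, and Section 5 gives applications and lower bounds. Section 6 lists what remains open.

## 2. Preliminaries

We use the smoothing approximation functions of [8, 24], together with a bound on their curvature. Jacobian consistency will not be needed.

**DEFINITION 2.1.** Let $\mu,\Lambda>0$. A function $f:\mathbb R^n\times(0,\infty)\to\mathbb R^n$, continuously differentiable in its first variable, is a *$(\mu,\Lambda)$-smoothing* of $F$ if for all $x,x'$ and $\varepsilon>0$,

$$\|f(x,\varepsilon)-F(x)\|\le\mu\varepsilon,\qquad \|f_x(x,\varepsilon)-f_x(x',\varepsilon)\|\le\frac\Lambda\varepsilon\|x-x'\|. \tag{2.1}$$

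For example, let $g$ be a standard Gaussian vector. The Gaussian smoothing (see [17]) satisfies

$$f(x,\varepsilon)=\mathbb E\,F(x+\varepsilon g),\qquad f_x(x,\varepsilon)=\mathbb E\,F'(x+\varepsilon g)=\mathbb E\,\frac{(F(x+\varepsilon g)-F(x))g^T}{\varepsilon}. \tag{2.2}$$

The derivative of $f_x$ in a unit direction $u$ is $\varepsilon^{-1}\mathbb E[F'(x+\varepsilon g)\langle g,u\rangle]$. Hence (2.1) holds with $\mu=L\sqrt n$ and $\Lambda=L$.

The first tool is the area formula [10].

**LEMMA 2.1.** *If $H:\mathbb R^n\to\mathbb R^n$ is Lipschitz and $\phi\ge0$ is measurable, then*

$$\int\phi(x)\,|\det H'(x)|\,dx=\int\sum_{x:\,H(x)=w}\phi(x)\,dw .$$

*In particular, for almost every $w$, the Jacobian $H'(x)$ exists and is nonsingular at every solution of $H(x)=w$.*

The second tool extends a bound on a polynomial to a slightly longer interval.

**LEMMA 2.2.** *Let $p$ be a polynomial of degree at most $n$ with coefficients in a real Banach space. Let $t_1>0$ and $t_2=4n^2t_1$, and suppose that $\|p(t)\|\le b$ on $[t_1,t_2]$. Then on $[0,t_2]$,*

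$$\|p(t)\|\le2b\qquad\text{and}\qquad\|p'(t)\|\le b/t_1 .$$

PROOF. Let $m$ be the maximum of $\|p\|$ on $[0,t_2]$. Markov's inequality [5], applied after composing $p$ with linear functionals of norm one, gives $\|p'\|\le2n^2m/t_2=m/(2t_1)$ on $[0,t_2]$. Every point of this interval is within $t_1$ of $[t_1,t_2]$, so $m\le b+m/2$. Both bounds follow. ∎

The third tool is the maximal inequality of Stein and Strömberg [23]. For integrable $\phi\ge0$, put

$$\mathcal M\phi(w):=\sup_{r>0}\frac1{|B(w,r)|}\int_{B(w,r)}\phi .$$

**LEMMA 2.3.** *There is an absolute constant $c_0\ge1$ such that, in every dimension $n$ and for every $\lambda>0$,*

$$|\{\mathcal M\phi>\lambda\}|\le\frac{c_0n}{\lambda}\int\phi .$$

## 3. Algorithm

In this section and the next, $F$ is $L$-Lipschitz, $f$ is a $(\mu,\Lambda)$-smoothing of $F$, and $0<\delta\le1/2$. Given $\sigma,R>0$, set

$$t_1:=\frac{\sigma}{8n^3R},\qquad t_2:=4n^2t_1=\frac\sigma{2nR}.$$

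**ASSUMPTION A.** (i) There is a point $\bar x$ with $\|F(\bar x)\|\le\sigma$, and $\|F(x)\|>2\sigma$ whenever $\|x\|\ge R$.

(ii) There are constants $K\ge1/t_1$ and $K_\tau$ such that, with

$$\tau:=\frac{\delta}{7000\,c_0n^2K}, \tag{3.1}$$

we have for all $x\in\mathbb R^n$ and $\varepsilon>0$,

$$\|(f_x(x,\vareps)+tI)^{-1}\|\le K\quad(t_1\le t\le t_2),\qquad\|(f_x(x,\varepsilon)+\tau I)^{-1}\|\le K_\tau .$$

Condition (1.2) implies Assumption A (ii) with

$$K=\frac{8n^3MR}{\sigma},\qquad\tau=\frac{\delta\sigma}{56000\,c_0n^5MR},\qquad K_\tau=\frac M\tau . \tag{3.2}$$

We record some consequences of Assumption A. Since $R/\sigma\le K/(8n^3)$,

$$\tau K\le\frac{\delta}{7000},\qquad \tau R\le\frac{\tau K\sigma}{8n^3},\qquad 2n\tau R\le\frac\sigma{8n}. \tag{3.3}$$

Comparing $\bar x$ with a nearest point of the sphere $\|x\|=R$ gives $L\ge\sigma/R$. Also $K_\tau(L+\tau)\ge1$, by Proposition 3.1 (i) below. Therefore

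$$n\tau\le L,\qquad K_\tau L\ge1/2. \tag{3.4}$$

**ALGORITHM 3.1.**

*Step 0.* Set $x^0:=0$ and $k:=0$.

*Step 1.* Set

$$R_k:=2^{-k}R,\qquad\eta_k:=\frac{R_k}{24K_\tau},\qquad\varepsilon_k:=\frac{\eta_k}{\mu},\qquad m_k:=\left\lceil8\ln\frac{2(k+2)^2}{\delta}\right\rceil .$$

Draw $w_1,\dots,w_{m_k}$ independently and uniformly from $B(y+\tau x^k,\;n\tau R_k)$.

*Step 2.* For each $j$, put $h(z):=f(z,\varepsilon_k)+\tau z-w_j$. Starting from $z:=x^k$ and $\Delta:=R_k$, repeat (a) and (b) while $\|h(z)\|>\eta_k$.

(a) Compute a solution $d$ of the subproblem

$$\min\{\|h(z)+h'(z)d\|^2/2\ \mid\ \|d\|\le\Delta\}. \tag{3.5}$$

(b) If

$$\frac{\|h(z)\|-\|h(z+d)\|}{\|h(z)\|-\|h(z)+h'(z)d\|}\ge\frac12 ,$$

call the step successful and set $z:=z+d$, $\Delta:=2\Delta$. Otherwise set $\Delta:=\Delta/2$.

Denote the final point by $z_j$.

*Step 3.* Let $x^{k+1}$ be a point $z_j$ that maximises the number of indices $i$ with $\|z_i-z_j\|\le R_k/3$.

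*Step 4.* Increase $k$ by one and return to Step 1.

**REMARK 1.** (i) Steps 1 and 2 are inexact proximal point steps [20] towards random targets. The regularisation parameter $\tau$ stays fixed, while the smoothing parameter tends to zero. Step 3 is the majority rule of Nemirovski and Yudin [16].

(ii) Assumption A (ii) concerns only shifted matrices. In contrast to [24], $f_x(x,\varepsilon)$ may be singular, and it may have small negative eigenvalues. On the other hand our assumption is quantitative, so neither assumption contains the other.

(iii) The constants $K$, $1/\tau$ and $K_\tau$ remain polynomial if the bound $M/t$ in (1.2) is replaced by $(M/t)^q$ with $q$ fixed, and $\tau$ is again defined by (3.1).

The next proposition shows that each iteration can be carried out, and bounds its cost.

**PROPOSITION 3.1.** *Let Assumption A hold.*

(i) *For $t\in[t_1,t_2]$, the map $F_t$ is a homeomorphism of $\mathbb R^n$ with $K$-Lipschitz inverse. The map $F_\tau$ is a homeomorphism of $\mathbb R^n$, and $G:=F_\tau^{-1}$ is $K_\tau$-Lipschitz.*

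(ii) *Each loop in Step 2 terminates, and $\|z_j-G(w_j)\|\le R_k/12$.*

(iii) *If $\|F(x^k)-y\|\le LR_k$, then each loop solves $O(K_\tau L\,\Gamma)$ subproblems, where*

$$\Gamma:=1+\mu\Lambda K_\tau^2 .$$

PROOF. (i) By Hadamard's theorem [18], $f(\cdot,\varepsilon)+tI$ is a diffeomorphism of $\mathbb R^n$, and its inverse is $K$-Lipschitz. Letting $\varepsilon\downarrow0$ gives

$$\|x-x'\|\le K\|F_t(x)-F_t(x')\| .$$

Thus $F_t$ is injective with closed range. The range is also open, by invariance of domain, so it is $\mathbb R^n$. The same argument applies to $F_\tau$.

(ii) and (iii). Let $P:=\|h(z)\|-\|h(z)+h'(z)d\|$ be the predicted reduction. The Newton step $d_N:=-h'(z)^{-1}h(z)$ has length at most $K_\tau\|h(z)\|$.

If $\|d_N\|\le\Delta$, then $d=d_N$ and $P=\|h(z)\|$. Otherwise $\Delta d_N/\|d_N\|$ is feasible in (3.5), so $P\ge\Delta/K_\tau$. In both cases,

$$P\ge\|d\|/K_\tau\qquad\text{and}\qquad P\ge\min\{\eta_k,\Delta/K_\tau\}. \tag{3.6}$$

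By (2.1), the actual reduction is at least $P-\Lambda\|d\|^2/(2\varepsilon_k)$. So the step is successful whenever

$$\Delta\le\frac{\varepsilon_k}{\Lambda K_\tau}=\frac{R_k}{24\mu\Lambda K_\tau^2}.$$

Consequently $\Delta\ge R_k/(48\Gamma)$ throughout the loop. By (3.6), each successful step reduces $\|h\|$ by at least $R_k/(96\Gamma K_\tau)$. The number $S$ of successful steps therefore satisfies

$$S\le96\,\Gamma K_\tau\|h(x^k)\|/R_k .$$

The lower bound on $\Delta$ shows that at most $S+\log_2(48\Gamma)$ steps are unsuccessful. Hence the loop terminates. At termination,

$$\|F_\tau(z_j)-w_j\|\le\eta_k+\mu\varepsilon_k=2\eta_k,$$

and (ii) follows from (i).

Under the hypothesis of (iii), inequality (3.4) gives

$$\|h(x^k)\|\le LR_k+n\tau R_k+\eta_k\le3LR_k . \tag{3.7}$$

So $S\le288\,\Gamma K_\tau L$, which proves (iii). ∎

## 4. Conditioning and polynomial convergence

We first transfer volume estimates from the interval $[t_1,t_2]$ to $t=0$ and $t=\tau$. From these we deduce that, for most $y$, the map $G$ varies slowly on average around the point that corresponds to the solution. Finally we show that this makes each iteration halve the error bound.

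Put

$$A:=\{x\mid\|F(x)\|\le(1+\tfrac1{2n})\sigma\},\qquad D_t(x):=\det(F'(x)+tI).$$

By Assumption A (i), $A\subseteq B(0,R)$. We write $\operatorname{adj}V$ for the adjugate of $V$, which equals $(\det V)V^{-1}$ when $V$ is nonsingular.

**PROPOSITION 4.1.** *Under Assumption A, for every $t\in[0,t_2]$,*

$$\int_A|D_t-D_0|\le eKt\,v \tag{4.1}$$

*and*

$$\int_A\|\operatorname{adj}(F'+tI)\|\le2eK\,v. \tag{4.2}$$

PROOF. First let $t\in[t_1,t_2]$. Then $tR\le\sigma/(2n)$, so $F_t(A)\subseteq B(0,(1+1/n)\sigma)$. Since $F_t$ is injective, Lemma 2.1 gives

$$\int_A|D_t|=|F_t(A)|\le(1+1/n)^nv\le ev .$$

By Proposition 3.1 (i), $\|(F'(x)+tI)^{-1}\|\le K$ wherever $F'(x)$ exists. Hence

$$\int_A\|\operatorname{adj}(F'+tI)\|\le K\int_A|D_t|\le eKv .$$

The maps $t\mapsto D_t$ and $t\mapsto\operatorname{adj}(F'+tI)$ are polynomials of degree at most $n$, with coefficients in $L^1(A)$ and $L^1(A;\mathbb R^{n\times n})$ respectively. Lemma 2.2 bounds the derivative of the first by $ev/t_1\le eKv$ on $[0,t_2]$, which gives (4.1). It bounds the second by $2eKv$, which gives (4.2). ∎

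We also need to locate the solutions. Let $U:=B(0,(1+\frac1{4n})\sigma)$.

**PROPOSITION 4.2.** *Under Assumption A, we have $G(U)\subseteq A$, and (1.1) has a solution for every $y\in B(0,\sigma)$.*

PROOF. If $\|x\|=R$ and $0\le t\le\tau$, then by (3.3),

$$\|F_t(x)\|>2\sigma-\tau R>\tfrac54\sigma . \tag{4.3}$$

So the connected set $G(U)$ does not meet the sphere $\|x\|=R$. It contains $\bar x$, because $\|F_\tau(\bar x)\|\le\sigma+\tau R$. It therefore lies in the open ball $\Omega$ of radius $R$. For $w\in U$ it follows that

$$\|F(G(w))\|\le\|w\|+\tau R\le(1+\tfrac1{2n})\sigma ,$$

which is the first claim.

For $y\in B(0,\sigma)$, the homeomorphism $F_\tau$ takes the value $y$ in $\Omega$. Thus $\deg(F_\tau,\Omega,y)=\pm1$. By (4.3) and homotopy invariance, $\deg(F,\Omega,y)=\pm1$ as well, so a solution exists. ∎

We can now describe the conditioning of (1.1).

**THEOREM 4.1.** *Let Assumption A hold and let $y$ be uniformly distributed in $B(0,\sigma)$.*

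(i) *Almost surely, $F'$ exists and is nonsingular at every solution of (1.1), and*

$$\mathbb E\sum_{x:\,F(x)=y}\|F'(x)^{-1}\|\le2eK .$$

*Under (1.2) and (3.2), this bound is $16e\,n^3MR/\sigma$.*

(ii) *With probability at least $1-\delta/2$, the system (1.1) has exactly one solution $x^*$, and the point $w^*:=y+\tau x^*$ satisfies*

$$\frac1{|B(w^*,r)|}\int_{B(w^*,r)}\|G(w)-x^*\|\,dw\le\frac{r}{300\,n\tau}\qquad\text{for all }\ 0<r\le\frac\sigma{8n}. \tag{4.4}$$

PROOF. Let $A_0:=F^{-1}(B(0,\sigma))$, which is a subset of $A$.

(i) The first assertion is contained in Lemma 2.1. By the same lemma, the expectation is at most $v^{-1}\int_{A_0}\|\operatorname{adj}F'\|$. Now apply (4.2) with $t=0$.

(ii) Let $\nu(y)$ be the number of solutions. By Lemma 2.1, (4.1) and the injectivity of $F_\tau$,

$$\mathbb E\,\nu=\frac1v\int_{A_0}|D_0|\le\frac{|F_\tau(A_0)|}{v}+eK\tau\le\Big(1+\frac{\tau R}{\sigma}\Big)^n+eK\tau\le1+3K\tau .$$

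The last inequality uses $n\tau R/\sigma\le K\tau/8$, which follows from (3.3). Since $\nu\ge1$ by Proposition 4.2,

$$\mathbb P(\nu\ne1)\le3K\tau . \tag{4.5}$$

Next, let $\phi:=\|G'\|$ on $U$ and $\phi:=0$ elsewhere. The map $F_\tau$ is bi-Lipschitz, so $G'(F_\tau(x))=(F'(x)+\tau I)^{-1}$ almost everywhere. Lemma 2.1, Proposition 4.2 and (4.2) give

$$\int\phi=\int_{G(U)}\|\operatorname{adj}(F'+\tau I)\|\le2eKv .$$

Put $\lambda:=1/(300n\tau)$ and $W:=\{\mathcal M\phi>\lambda\}$. By Lemma 2.3 and (3.1),

$$|W|\le600e\,c_0n^2K\tau\,v\le\delta v/4 .$$

The point $w^*$ is not uniformly distributed, so we must estimate how often it falls in $W$. Let $Z:=\{x\in A_0\mid F_\tau(x)\in W\}$. Using (4.1) once more,

$$|F(Z)|\le\int_Z|D_0|\le|F_\tau(Z)|+eK\tau v\le(\delta/4+eK\tau)\,v . \tag{4.6}$$

By (4.5), (4.6) and (3.3), we have $\nu(y)=1$ and $y\notin F(Z)$ with probability at least $1-\delta/2$. Fix such a $y$. Then $G(w^*)=x^*$ and $\mathcal M\phi(w^*)\le\lambda$.

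Let $0<r\le\sigma/(8n)$. Since $\|w^*\|\le\sigma+\tau R$, the ball $B(w^*,r)$ lies in $U$. For almost every $u\in B(0,1)$, the Lipschitz map $G$ is differentiable at almost every point of the segment from $w^*$ to $w^*+ru$. For such $u$,

$$\|G(w^*+ru)-x^*\|\le r\int_0^1\phi(w^*+sru)\,ds .$$

For each $s>0$, the average of $\phi(w^*+sru)$ over $u\in B(0,1)$ is at most $\mathcal M\phi(w^*)\le\lambda$. Averaging the last inequality over $u$ therefore gives (4.4). ∎

Under (1.2), the Lipschitz bound for $G$ would give only $Mr/\tau$ on the right of (4.4). The gain of the factor $300nM$, at all scales simultaneously, is what makes the algorithm contract.

**THEOREM 4.2.** *Let Assumption A hold and let $y$ be uniformly distributed in $B(0,\sigma)$. With probability at least $1-\delta$ over $y$ and the choices in Step 1, the system (1.1) has exactly one solution $x^*$, and Algorithm 3.1 satisfies*

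$$\|x^k-x^*\|\le2^{-k}R\qquad\text{for all }k\ge0 . \tag{4.7}$$

*On the same event, for every $N\ge1$, the number of subproblems (3.5) solved in computing $x^N$ is*

$$O\Big(K_\tau L\,(1+\mu\Lambda K_\tau^2)\;N\log\frac{2N}{\delta}\Big). \tag{4.8}$$

*Under (1.2) and (3.2), we have $K_\tau=O(n^5M^2R/(\delta\sigma))$.*

PROOF. Fix $y$ as in Theorem 4.1 (ii). By Assumption A (i), the inequality in (4.7) holds for $k=0$. Suppose that it holds for some $k$, and condition on the first $k$ iterations.

The centre $y+\tau x^k$ of the sampling ball is within $\tau R_k$ of $w^*$. Hence

$$B(y+\tau x^k,\,n\tau R_k)\subseteq B(w^*,r),\qquad r:=(n+1)\tau R_k .$$

The ratio of the volumes of these two balls is $(1+1/n)^n\le e$, and $r\le\sigma/(8n)$ by (3.3). So (4.4) gives

$$\mathbb E\,\|G(w_j)-x^*\|\le\frac{e(n+1)R_k}{300n}\le\frac{eR_k}{150}.$$

It follows that

$$\mathbb P\big(\|G(w_j)-x^*\|>R_k/12\big)\le\frac{12e}{150}<0.22 . \tag{4.9}$$

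Call an index $j$ *good* if $\|z_j-x^*\|\le R_k/6$. By (4.9) and Proposition 3.1 (ii), the indices are good independently, each with probability at least $3/4$. By Hoeffding's inequality, more than half of them are good, except with probability at most

$$e^{-m_k/8}\le\frac{\delta}{2(k+2)^2}.$$

Suppose that more than half are good. Every good point then has more than half of the points $z_i$ within distance $R_k/3$. By Step 3, the same is true of $x^{k+1}$. At least one of the points near $x^{k+1}$ is therefore good, and

$$\|x^{k+1}-x^*\|\le R_k/3+R_k/6=R_{k+1}.$$

The failure probabilities sum to less than $\delta/2$. Together with Theorem 4.1 (ii), this proves (4.7).

When (4.7) holds, we have $\|F(x^k)-y\|\le LR_k$ for all $k$, so Proposition 3.1 (iii) applies to every loop. Since $\sum_{k<N}m_k=O(N\log(2N/\delta))$, we obtain (4.8). ∎

## 5. Applications and lower bounds

Algorithm 3.1 evaluates $f$ and $f_x$. For the Gaussian smoothing, these can be replaced by sample means.

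**THEOREM 5.1.** *Let $F$ be $L$-Lipschitz and satisfy Assumption A (i). Let $M\ge1$ and $0<\delta\le1/2$, and define $\tau$ by (3.2). Suppose that $F'(x)$ lies, for almost every $x$, in a closed convex set $\mathcal C$ of matrices such that*

$$\|(V+tI)^{-1}\|\le M/t\qquad(V\in\mathcal C,\ t\ge\tau).$$

*There is a randomised algorithm that uses only $y$, values of $F$ and the numbers $n,L,M,R,\sigma,\delta$, and has the following property. If $y$ is uniform in $B(0,\sigma)$, then with probability at least $1-\delta$ the solution of (1.1) is unique, and the algorithm finds it to within $2^{-N}R$ using*

$$\operatorname{poly}(n,\,M,\,LR/\sigma,\,1/\delta)\cdot N\log2N$$

*values of $F$ and polynomially many arithmetic operations.*

PROOF. Let $f$ be the Gaussian smoothing. By (2.2), $f_x(x,\varepsilon)\in\mathcal C$, so Assumption A holds with the constants (3.2).

We change only the loop in Step 2. By (4.9) and the proof of Theorem 4.2, it suffices to find a point $z$ with $\|h(z)\|\le\eta_k$, with probability at least $0.97$ and at polynomial cost, whenever (3.7) holds. Put

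$$\kappa:=K_\tau L,\qquad a_0:=3LR_k=72\kappa\eta_k,\qquad\theta:=\frac{\varepsilon_k}{5LK_\tau^2a_0}=\frac1{360\sqrt n\,\kappa^3}.$$

By (3.4), $\theta<1$. Starting from $x^k$, take $q:=\lceil2\theta^{-1}\ln(72\kappa)\rceil$ steps

$$d:=-\theta\tilde J^{-1}\tilde h .$$

Here $\tilde h$ and $\tilde J$ estimate $h(z)$ and $h'(z)$. They are formed from the first and last expectations in (2.2), using $s$ fresh samples of $g$. If $\tilde J$ is singular, the loop stops.

A single sample estimates $f$ with variance at most $nL^2\varepsilon_k^2=\eta_k^2$. It estimates $f_x$ with variance at most $n(n+2)L^2$ in the Frobenius norm. Take

$$s:=\lceil2200\,q\,(1+n(n+2)\kappa^2)\rceil .$$

By Chebyshev's inequality, with probability at least $0.97$, all $q$ steps satisfy

$$\|\tilde h-h(z)\|\le\eta_k/8,\qquad\|\tilde J-h'(z)\|\le1/(8K_\tau).$$

Assume these bounds, and suppose that $\|h(z)\|\le a$ with $\eta_k\le a\le a_0$. Then $\|\tilde J^{-1}\|\le8K_\tau/7$ and $\|d\|\le9\theta K_\tau a/7$. We have

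$$h(z)+h'(z)d=(1-\theta)h(z)+\theta(h(z)-\tilde h)+(h'(z)-\tilde J)d .$$

The second-order remainder is at most $L\|d\|^2/(2\varepsilon_k)\le\theta a/5$. Therefore

$$\|h(z+d)\|\le\Big(1-\theta+\frac\theta8+\frac{9\theta}{56}+\frac\theta5\Big)a\le\Big(1-\frac\theta2\Big)a .$$

By induction, the residual after $i$ steps is at most $\max\{\eta_k,(1-\theta/2)^ia_0\}$. For $i=q$ this equals $\eta_k$. Finally, $q$ and $s$ are polynomial in $n$ and $\kappa$, and $\kappa=O(n^5M^2LR/(\delta\sigma))$. ∎

**COROLLARY 5.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\sigma\le1$ and $0<\delta\le1/2$. Let $\|\cdot\|_*$ be any norm with $\|x\|\le\|x\|_*\le\chi\|x\|$, and suppose that $T:\mathbb R^n\to B(0,1)$ satisfies*

$$\|T(x)-T(x')\|_*\le(1+\rho)\|x-x'\|_*,\qquad0\le\rho\le\frac{c\,\delta\sigma}{\chi n^5}.$$

*If $y$ is uniform in $B(0,\sigma)$, then with probability at least $1-\delta$ the map $T+y$ has exactly one fixed point, and this point is found to within $2^{-N}$ using*

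$$\operatorname{poly}(n,\chi,1/\sigma,1/\delta)\cdot N\log2N$$

*values of $T$ and polynomially many arithmetic operations. The algorithm is given $\chi$ but not the norm.*

PROOF. Put $F:=I-T$. Assumption A (i) holds with $R=4$, where $\bar x$ is a fixed point of $T$ supplied by Brouwer's theorem. Choose $c$ so that $\rho\le\tau/2$, where $\tau$ is given by (3.2) with $M=2\chi$. Then $F$ is $3\chi$-Lipschitz.

Let $\mathcal C$ consist of the matrices $I-J$, where $J$ has operator norm at most $1+\rho$ with respect to $\|\cdot\|_*$. This set is closed and convex, and it contains every Jacobian of $F$. For $V\in\mathcal C$ and $t\ge\tau$,

$$\|(V+tI)u\|_*\ge(t-\rho)\|u\|_*\ge\tfrac t2\|u\|_* .$$

Hence $\|(V+tI)^{-1}\|\le2\chi/t$, and Theorem 5.1 applies. ∎

The applications named in [8, 24] are order complementarity problems and variational inequalities. We verify our assumptions for a class of each kind.

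**EXAMPLE 5.1.** Let

$$F_i(x)=\min_a\max_bH_i^{ab}(x),\qquad i=1,\dots,n,$$

where $a$ and $b$ range over finite sets. Suppose that each $H_i^{ab}$ is Lipschitz and satisfies $\partial_iH_i^{ab}\ge\sum_{j\ne i}|\partial_jH_i^{ab}|$ almost everywhere. Then $F'$ lies almost everywhere in the closed convex set of matrices with $V_{ii}\ge\sum_{j\ne i}|V_{ij}|$ for all $i$.

For such $V$, considering a largest component of $u$ gives $\|(V+tI)u\|_\infty\ge t\|u\|_\infty$. So Theorem 5.1 applies with $M=\sqrt n$ whenever Assumption A (i) holds. The bound on the number of evaluations does not depend on the number of pieces.

**EXAMPLE 5.2.** Let $\Pi$ be the projection onto a nonempty compact convex set $X$. Let $H:\mathbb R^n\to\mathbb R^n$ be $\ell$-Lipschitz with

$$\langle H(u)-H(u'),u-u'\rangle\ge-\rho\|u-u'\|^2,\qquad \rho\ge 0 .$$

Consider the normal map $F:=H\circ\Pi+I-\Pi$. If $F(x)=y$, then $\Pi(x)$ solves the variational inequality for $H-y$ on $X$. The map $F$ has a zero, and Assumption A (i) holds with

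$$R=\max_{u\in X}(\|u\|+\|H(u)\|)+3\sigma .$$

Replace $H$ and $\Pi$ in this formula for $F$ by their Gaussian smoothings. This gives a smoothing with $\mu=(2\ell+1)\sqrt n$ and $\Lambda=2\ell+1$. Its Jacobians have the form $JP+I-P$, where $\|J\|\le\ell$, $J+J^T\succeq-2\rho I$, and $P$ is symmetric with $0\preceq P\preceq I$.

Let $t>0$ with $t\ge2\rho$. Given $d$, put $u:=Pd$ and $u':=d-u$, so that $\langle u,u'\rangle\ge0$. Then

$$b:=(JP+I-P+tI)d=(J+tI)u+(1+t)u' .$$

Taking the inner product with $u$ gives $\|u\|\le2\|b\|/t$. The same equation gives $\|u'\|\le\|b\|/t+(\ell+1)\|u\|$. Hence $\|d\|\le(2\ell+5)\|b\|/t$.

Thus Theorem 4.2 applies with $M=2\ell+5$ whenever $\rho\le\tau/2$, with $\tau$ as in (3.2).

We now show that the random perturbation is necessary, and that the expansion allowed in Corollary 5.1 is of the right order in $\sigma$. We use a theorem of Babichenko [3], which extends the deterministic bound of Hirsch, Papadimitriou and Vavasis [12]:

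> There are absolute constants $\ell_0\ge1$ and $\zeta_0>0$ such that the following task needs $2^{\Omega(n)}$ function values in the worst case, even for randomised algorithms with success probability $2/3$. Given a map $S:[0,1]^n\to[0,1]^n$ that is $\ell_0$-Lipschitz in the maximum norm, find $u$ with $\|u-S(u)\|_\infty\le\zeta_0$.

**PROPOSITION 5.1.** *Let $0<\rho\le1$ and $\zeta:=\zeta_0\rho/(\ell_0\sqrt n)$. Consider maps $T:\mathbb R^n\to B(0,1)$ that are $(1+\rho)$-Lipschitz in the maximum norm. In the worst case over $T$, each of the following tasks needs $2^{\Omega(n)}$ values of $T$ to succeed with probability $2/3$.*

(i) *Find $x$ with $\|x-T(x)\|\le\zeta$.*

(ii) *For $y$ uniform in $B(0,\sigma)$ with $\sigma\le\zeta/2$, find $x$ with $\|x-T(x)-y\|\le\sigma$.*

PROOF. Rescale $S$ to a self-map of the cube $Q:=[0,n^{-1/2}]^n\subseteq B(0,1)$. Let $\Pi$ be the projection onto $Q$, and put

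$$\theta:=\rho/\ell_0,\qquad T:=((1-\theta)I+\theta S)\circ\Pi .$$

This map belongs to the stated class, and each of its values costs one value of $S$. Let $u=\Pi(x)$. Since $T(x)\in Q$,

$$\theta\|u-S(u)\|_\infty=\|u-T(x)\|_\infty\le\|x-T(x)\| .$$

So a solution of task (i) solves the rescaled problem for $S$. A solution of task (ii) solves task (i). ∎

For the maximum norm, suitably scaled, we have $\chi=\sqrt n$. For fixed $\delta$, the perturbed problem is therefore polynomial when $\rho$ is a small multiple of $\sigma/n^{11/2}$, and exponential when $\rho\le1$ is a large multiple of $\sqrt n\,\sigma$. By part (i), the unperturbed problem is exponential even in the first regime.

**REMARK 2.** Qualitative nonsingularity, as assumed in [24], cannot replace Assumption A (ii) in Theorem 4.1. Let

$$F_1(x)=x_1,\qquad F_i(x)=x_i-2\operatorname{dist}(x_{i-1},\mathbb Z)\quad(2\le i\le n).$$

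Then $L\le3$, and Assumption A (i) holds with $R=\sqrt n+3\sigma$. Every Jacobian of the Gaussian smoothing is unit lower triangular, and so is nonsingular. Yet the $(n,1)$ entry of $F'(x)^{-1}$ has modulus $2^{n-1}$ wherever $F'(x)$ exists.

## 6. Conclusion

For Lipschitz equations with a bounded level set, stability of the regularised system at inverse-polynomial values of $t$ controls the unregularised system at every scale, for most right-hand sides. This yields a smoothing trust region method with a polynomial complexity bound, in which the smoothed Jacobians may be singular and nothing is assumed about the solution.

The result has limits. It holds with high probability over $y$, and Proposition 5.1 excludes a worst-case version for methods that use function values. The exponents are large, and we have not tried to reduce them. We make no claim of superlinear convergence.

Two questions remain. We do not know whether the averaged bound (4.4) can be replaced by a pointwise error bound with a polynomial constant, which would make the sampling in Step 1 unnecessary. Nor do we know the worst-case randomised complexity for maps that are exactly nonexpansive in an arbitrary unknown norm.
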